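# Cluster structure of a large unreliable sensor network with a fixed number of working agents

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers $n$ sensors on the unit segment, of which a uniformly random set of $k$ manage to report. The sensors are deployed to minimize the expected covering radius of those that report. We ask how many clusters an optimal network forms when $k$ is fixed and $n$ grows. Two clusters are known to suffice for $k=2,3$, apart from one spare agent when $n$ is odd, and we show the same for $k=4$ and large $n$. For every fixed $k\ge5$, the clusters become dense. Each rational point of $[1/6,5/6]$ with denominator of the form $2^a3^b$ is occupied by a positive fraction of the agents, in every minimizer, once $n$ is large enough in terms of $k$ and the point. The number of clusters then grows at least as a power of $n$, and the sorted positions converge to a unique devil's staircase.

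## 1. Introduction

Placing several sensors at one site protects a measurement against packet loss, at the expense of spatial resolution. Cortés [1] proposed a model in which this compromise can be studied exactly. A network of $n$ agents is deployed on a segment, a random set of $k$ of them reaches a fusion center, and the cost is the expected largest distance from a point of the segment to the nearest working agent.

Suppose that the channel delivers a fixed number $k$ of packets, however large the network is. Since only $k$ positions are ever heard from, one might expect an optimal network to use a bounded number of sites, with additional agents merely enlarging the clusters. This paper determines the values of $k$ for which that is true, and describes what happens for the others.

*Literature review.* The work [1] establishes the convexity of the cost on sorted configurations and finds minimizers for $k\in\{1,2,3,n-1,n\}$. It conjectures that, in general, the clusters are spaced as reliable sensors would be. Frasca, Garin, Gerencsér, and Hendrickx [2] formulate the problem as a linear program. For independent failures with fixed probability, they prove that equal spacing is asymptotically optimal in cost, and they transfer this analysis to the model of [1]. They also show that a single cluster is not optimal when the failure probability is below $1-3/n$. These results do not describe the minimizers for fixed $k\ge4$ and large $n$.

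Our limit problem is to choose the law of $k$ independent points. The expected covering radius under a given law is studied in [3], and the choice of the law for an averaged distortion in [4]. We borrow a standard first-order condition from optimal design [5] and Ekeland's notion of approximate minimizer [6]. Devil's staircases are familiar from ground states of one-dimensional chains [7], although we use no results from that theory.

*Statement of contributions.* For $k=4$ and large $n$, we find all minimizers: they consist of two clusters, plus one agent if $n$ is odd (Proposition 5.1). Our main result, Theorem 5.7, concerns fixed $k\ge5$ and large $n$. It provides $\rho=\rho(k)>0$ such that every minimizer has at least
$$\rho^d\,n-k^2$$
agents exactly at each point $j/6^d$ of $[1/6,5/6]$, for every $d\ge1$. In the same regime, the number of clusters grows at least polynomially in $n$, restricting the network to $m$ sites costs at least a power of $1/m$ as $n\to\infty$, and the minimizers have a unique limit profile, which is a devil's staircase. We do not compute the exact cluster sizes for $k\ge5$. Table 1 summarizes the picture.

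| Working agents $k$ | 1 | 2, 3 | 4 | fixed $k\ge5$ |
|---|---|---|---|---|
| Number of clusters | 1 | 2 | 2 | at least $c\,n^{\gamma}$ |
| Reference | [1] | [1] | Proposition 5.1 | Corollary 5.8 |

Table 1: Optimal deployments for large even $n$. The constants $c,\gamma>0$ depend on $k$.

*Organization.* Section 2 collects notation, and Section 3 formulates the problem and its large-network limit. Section 4 shows how existing clusters force new ones. Section 5 describes the minimizers, and Section 6 lists open questions.

## 2. Preliminaries

We work on $Q=[0,1]$; other segments follow by scaling. Let $\mathbb G_d=6^{-d}\mathbb Z$ and $\mathbb G=\bigcup_{d\ge1}\mathbb G_d$. Thus $\mathbb G$ is the set of rationals with denominator of the form $2^a3^b$.

### 2.1. The covering radius and its corners

The covering radius of $Y=\{y_1\le\dots\le y_m\}\subset Q$ is
$$R(Y)=\max_{q\in Q}\min_{y\in Y}|q-y|=\max\Big\{y_1,\frac{y_2-y_1}2,\dots,\frac{y_m-y_{m-1}}2,1-y_m\Big\}.\tag{1}$$
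We call the first and last terms *margins* and the others *half-gaps*. We also apply $R$ to tuples. It is convex on sorted tuples, and it changes by at most the largest displacement of a point.

Write $R_Y(x)=R(Y\cup\{x\})$. For a function $f$ with one-sided derivatives, let $[f](x)=f'_+(x)-f'_-(x)$.

**Lemma 2.1.** *The function $R_Y$ is continuous and piecewise affine, with slopes in $\{0,\pm\frac12,\pm1\}$. It is convex on every interval whose interior misses $Y$. For $x\in(0,1)$, we have $[R_Y](x)\ge0$ if $x\notin Y$, and $-2\le[R_Y](x)\le0$ if $x\in Y$.*

*Proof.* On an interval whose interior misses $Y$, (1) expresses $R_Y$ as a maximum of affine functions with the stated slopes. Moreover, $R_Y\le R(Y)$ with equality on $Y$, so the points of $Y$ are maximizers. □

We call $x\in(0,1)\setminus Y$ a *corner* of $Y$ if $[R_Y](x)>0$. In that case $[R_Y](x)\ge\frac12$.

### 2.2. Laws and quantile functions

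A *law* is a Borel probability measure $\mu$ on $Q$. Its *hull* $I(\mu)$ is the smallest closed interval containing its support. Its *quantile function* $q_\mu$ is the left-continuous nondecreasing function on $(0,1)$ that maps Lebesgue measure to $\mu$. The distance
$$W(\mu,\nu)=\int_0^1|q_\mu-q_\nu|$$
is the minimum of $\mathbb E|X-X'|$ over all couplings of $X\sim\mu$ and $X'\sim\nu$. It metrizes weak convergence, and the space of laws is compact [8].

A *devil's staircase* is a continuous, nondecreasing, nonconstant function on $[0,1]$ that is locally constant on a dense open set.

## 3. Problem statement

Let $P=(p_1,\dots,p_n)\in Q^n$, and let the set $S$ of working agents be uniformly distributed among the $k$-element subsets of $\{1,\dots,n\}$. The objective function of [1] is
$$\mathcal H_{n,k}(P)=\mathbb E\,R(\{p_i\mid i\in S\}).$$
It is invariant under permutations, so we always take $p_1\le\dots\le p_n$. A *cluster* is a site occupied by at least two agents. Our aim is to describe the clusters of the minimizers for fixed $k$ and large $n$.

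Let $\mu_P=\frac1n\sum_i\delta_{p_i}$. In a large network, the working agents are nearly independent samples of $\mu_P$. We therefore also consider
$$J(\mu)=\mathbb E\,R(X_1,\dots,X_k),\qquad X_1,\dots,X_k\text{ independent with law }\mu,$$
and write $J^*=\inf J$. Throughout, $k\ge2$.

## 4. Analysis of the objective function

We first place the minimizers of $\mathcal H_{n,k}$ and of $J$ in a common class of laws. For laws in this class, the cost is nearly indifferent to the position of one sample within the hull. This indifference forces mass onto corners.

### 4.1. Convexity properties

Let $U_1,\dots,U_k$ be independent and uniform on $(0,1)$. Then $J(\mu)=\mathbb E\,R(q_\mu(U_1),\dots,q_\mu(U_k))$. Since all quantile functions preserve the order of the $U_j$, the cost $J$ is convex as a function of $q_\mu$. Also $|J(\mu)-J(\nu)|\le kW(\mu,\nu)$, so $J^*$ is attained.

For $\eta\ge0$, we call $\mu$ *$\eta$-optimal* if
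$$J(\nu)\ge J(\mu)-k\eta\,W(\mu,\nu)\quad\text{for every law }\nu.\tag{2}$$
The $0$-optimal laws are the minimizers of $J$. The reflection $x\mapsto1-x$ preserves $\eta$-optimality.

**Proposition 4.1.** *Let $n\ge k$ and $\eta_n=k(k-1)/(2n)$. Then*

*(i) $|\mathcal H_{n,k}(P)-J(\mu_P)|\le\eta_n$ for all $P$, and $\min\mathcal H_{n,k}\le J^*+\eta_n$;*

*(ii) if $P$ minimizes $\mathcal H_{n,k}$, then $\mu_P$ is $\eta_n$-optimal.*

*Proof.* Let $E$ be the event that the indices $\lceil nU_j\rceil$ are distinct. Then $\mathbb P(E^c)\le\eta_n$, and $E$ is independent of each single $U_j$. Put $Z_\nu=R(q_\nu(U_1),\dots,q_\nu(U_k))$, so that $\mathbb E[Z_{\mu_P}\mid E]=\mathcal H_{n,k}(P)$.

Given $\nu$, let $\bar p_i$ be the average of $q_\nu$ over $((i-1)/n,i/n)$. Conditioning on the indices and applying Jensen's inequality gives
$$\mathbb E[Z_\nu\mid E]\ge\mathcal H_{n,k}(\bar p_1,\dots,\bar p_n)\ge\min\mathcal H_{n,k}.$$
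Since $0\le Z_\nu\le1$, conditioning on $E$ changes its mean by at most $\eta_n$. This proves (i).

If $P$ is a minimizer, the same inequality gives $\mathbb E[(Z_\nu-Z_{\mu_P})\mathbf 1_E]\ge0$. Therefore
$$J(\nu)-J(\mu_P)\ge-\sum_{j=1}^k\mathbb E\big[\,|q_\nu-q_{\mu_P}|(U_j)\,\mathbf 1_{E^c}\big]\ge-k\eta_nW(\mu_P,\nu).\qquad□$$

### 4.2. Flatness properties

Given $\mu$, let $\mathbf Y=\{X_1,\dots,X_{k-1}\}$ be the set of values of $k-1$ independent samples, and define
$$V(x)=\mathbb E\,R_{\mathbf Y}(x).$$
By Lemma 2.1 and dominated convergence, $V$ is Lipschitz, and its one-sided derivatives exist and can be computed under the expectation.

**Lemma 4.2.** *If $\mu$ is $\eta$-optimal, then*
$$V(x)\ge V(y)-\eta|x-y|\quad\text{for all }x\in Q,\ y\in\operatorname{supp}\mu.\tag{3}$$
*Moreover, $V$ is $\eta$-Lipschitz on the whole hull $I(\mu)$.*

*Proof.* Let $\sigma$ be the normalized restriction of $\mu$ to a neighborhood of $y$. For small $t>0$, the measure $\nu=\mu+t(\delta_x-\sigma)$ is a law, and
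$$J(\nu)=J(\mu)+kt\Big(V(x)-\int V\,d\sigma\Big)+O(t^2),\qquad W(\mu,\nu)\le t\int|x-z|\,d\sigma(z).$$
Substituting in (2), letting $t\to0$, and shrinking the neighborhood gives (3).

Thus $V$ is $\eta$-Lipschitz on the support. Let $(y,y')$ be a component of $I(\mu)\setminus\operatorname{supp}\mu$. By Lemma 2.1, $V$ is convex on $[y,y']$. By (3), $V'_+(y)\ge-\eta$ and $V'_-(y')\le\eta$. Hence $V$ is $\eta$-Lipschitz on $[y,y']$ as well, and so on $I(\mu)$. □

### 4.3. Nonsmooth properties

A corner bends $V$ upward, and only an atom of $\mu$ at the same point can cancel this. The next result makes this observation quantitative.

**Proposition 4.3.** *Let $\mu$ be $\eta$-optimal, and let $x$ be a corner of $Y$ in the interior of $I(\mu)$. Then*
$$\mu\{x\}\ge\frac{\mathbb P(\mathbf Y=Y)}{4k}-\eta.$$

*Proof.* Lemmas 4.2 and 2.1 give
$$2\eta\ge[V](x)\ge\tfrac12\mathbb P(\mathbf Y=Y)-2\,\mathbb P(x\in\mathbf Y)\ge\tfrac12\mathbb P(\mathbf Y=Y)-2k\,\mu\{x\}.\qquad□$$

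## 5. Characterization of the optimal deployment configurations

### 5.1. Two clusters are optimal for four working agents

**Proposition 5.1.** *For all sufficiently large $n$, the minimizers of $\mathcal H_{n,4}$ are exactly the configurations with $\lfloor n/2\rfloor$ agents at $\frac14$, another $\lfloor n/2\rfloor$ at $\frac34$, and, if $n$ is odd, the remaining agent anywhere in $[\frac14,\frac34]$.*

*Proof.* We construct an affine lower bound that is tight at these configurations.

*Step 1) A selection rule.* Let $m=\lfloor n/2\rfloor$. For $1\le i\le m$, call agent $i$ a *left* agent and agent $n+1-i$ a *right* agent, both of *depth* $i$. Give each agent of depth $i$ an independent *mark*, uniform on $((i-1)/m,i/m)$.

Fix $\tau\in[\frac12,\frac35]$ and put $\theta=3\tau/2$. For the working set $S$ and $s\in[0,1]$, define the following events:

- $A_s$: all four working agents are left agents with marks at most $s$;
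- $L_s$: every working left agent has mark at most $s$;
- $E_s$: each side has a working agent with mark at most $s$;
- $B$: $E_\tau$ holds, all working marks are at most $\theta$, and the middle agent (if any) is not working.

We select one term of (1) as follows. If no right agent works, take the right margin. If no left agent works, take the left margin. On $B$, take the half-gap between the two sides. Otherwise, take the margin on the side whose smallest working mark is larger.

Let $\Lambda(P)$ be the expectation of the selected term. Then $\Lambda\le\mathcal H_{n,4}$, with equality at the configurations in the statement. Put $p_0=0$, $p_{n+1}=1$, and $g_i=p_{i+1}-p_i$. Expanding each term in the $g_i$ gives
$$\Lambda(P)=\sum_{i=0}^nw_ig_i,\qquad w_i=w_{n-i}.$$

Let $0\le i\le m$ and $s=i/m$. The right margin contributes $\mathbb P(A_s)$ to $w_i$, and the half-gap contributes $\frac12\mathbb P(B\cap L_s)$. The left margin is selected with probability $w_0$. It is selected and omits $g_i$ with probability $\frac12\mathbb P(E_s\setminus B)$, by symmetry of the two sides. Hence $32(w_i-w_0)=D_n(i/m)$, where
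$$D_n(s)=16\big(2\,\mathbb P(A_s)+\mathbb P(B\cap L_s)-\mathbb P(E_s\setminus B)\big).$$
We will choose $\tau$ so that
$$D_n(1)=0,\qquad D_n(i/m)>0\quad\text{for }0<i<m.\tag{4}$$

*Step 2) The limit.* The working sides and marks are within $O(1/n)$, in total variation, of four independent uniform points on two unit segments. Thus $D_n=D+O(1/n)$ uniformly in $s$ and $\tau$, where $D$ is the corresponding quantity for independent points.

In the independent model, sixteen times a probability is a volume. The quadruples that lie in a set of length $l$ and meet each of two disjoint subsets of length $s$ have volume
$$\Phi(l,s)=l^4-2(l-s)^4+(l-2s)^4=12s^2(l-s)^2+2s^4.$$
For $s\le\tau$, inclusion-exclusion gives
$$\begin{aligned}D(s)&=2s^4+\big[(s+\theta)^4-\theta^4-(s+\tfrac\tau2)^4+(\tfrac\tau2)^4\big]-\Phi(2,s)+\Phi(3\tau,s)\\&=13\tau^3s-(48-120\tau^2)s^2+(48-68\tau)s^3+2s^4.\end{aligned}$$
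For $s\ge\tau$, with $\delta=\max\{\theta-s,0\}$,
$$\begin{aligned}D(s)&=2s^4+\Phi(3\tau-\delta,\tau)-\Phi(2,s)+\Phi(3\tau,\tau)\\&=100\tau^4-12s^2(2-s)^2-12\tau^2\delta(4\tau-\delta).\end{aligned}$$
In particular, $D(1)=100\tau^4-12$ changes sign at $\tau_*=(3/25)^{1/4}\in(0.5885,0.5886)$.

We claim that $D>0$ on $(0,1)$ when $\tau=\tau_*$. For $0<s\le\tau_*$, we have $D(s)\ge s(2.6-6.5s+7.9s^2)>0$. For $\tau_*\le s<1$, put $u=1-s$, so that
$$D(s)/12=2u^2-u^4-\tau_*^2\delta(4\tau_*-\delta).$$
Here $u^2<0.17$, and $u^2\ge4\delta(1-\theta)\ge0.468\,\delta$. Since $4\tau_*^3<0.816$, we obtain $D(s)/12\ge(1.83-1.75)u^2>0$.

*Step 3) Finite networks.* As $D_n(1)$ is continuous in $\tau$, for large $n$ we can choose $\tau_n\to\tau_*$ with $D_n(1)=0$. We check the rest of (4) in three ranges of $s=i/m$.

For $s\le\frac12$ and large $n$,
$$\mathbb P(B\cap L_s)\ge i\binom{\lfloor m/2\rfloor}{3}\Big/\binom n4\ge cs,\qquad\mathbb P(E_s)\le\frac{12i^2}{n(n-1)}\le4s^2,$$
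with an absolute constant $c>0$. So $D_n(s)>0$ for $0<s\le s_0$, with $s_0>0$ independent of $n$.

For $s_0\le s\le0.9$, positivity follows from Step 2 and uniform convergence.

For $0.9\le s<1$, we have $B\subset L_s\cap E_s$. Subtracting $D_n(1)=0$ gives
$$D_n(s)=16\big(\mathbb P(E_1\setminus E_s)-2\,\mathbb P(A_1\setminus A_s)\big).$$
Take four agents on the same side, the deepest of which has depth greater than $i$, and replace that agent by its mirror image. This defines an injection into the working sets of $E_1\setminus E_s$. It misses the sets that contain both agents of depth $m$, so $D_n(s)>0$. This proves (4).

*Step 4) Conclusion.* Since $g_i\ge0$ and $\sum g_i=1$, (4) gives $\mathcal H_{n,4}(P)\ge\Lambda(P)\ge w_0$, with equality at the stated configurations.

Conversely, equality forces $p_1=\dots=p_m$ and $p_{n+1-m}=\dots=p_n$. It also forces the selected term to be maximal almost surely. Consider the working sets that meet both sides and omit the middle agent. All have radius $R(\{p_1,p_n\})$, and each of the three terms is selected on them with positive probability. Hence $p_1=(p_n-p_1)/2=1-p_n=\frac14$. □

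The restriction to large $n$ is needed. For $n=6$, pairs at $\frac16,\frac12,\frac56$ have cost $\frac29$, while the two-cluster configuration has cost $\frac14$.

### 5.2. Proof strategy for five or more working agents

From now on, $k\ge5$ is fixed and $\mu$ is $\eta$-optimal. We call a point $x$, possibly depending on $\mu$, *heavy* if there are $c,\eta_0>0$ depending only on $k$ such that $\mu\{x\}\ge c$ whenever $\eta\le\eta_0$. Proposition 4.3 has the following consequence:

(∗) *If $Y$ consists of at most three heavy points, every corner of $Y$ in the interior of $I(\mu)$ is heavy.*

No subset of $\{\frac14,\frac34\}$ has a corner in $(\frac14,\frac34)$, which is why two clusters can persist for $k\le4$. For $k\ge5$, we show that the hull contains $[\frac16,\frac56]$ and has heavy endpoints. Rule (∗) then produces $\frac16,\frac12,\frac56$. From these points we generate base-six expansions, one digit at a time.

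### 5.3. Three initial clusters

**Lemma 5.2.** *If $k\eta\le10^{-3}$, then $J(\mu)\le0.274$ and $J(\mu)\le\frac14+2^{-k}-0.007$.*

*Proof.* Let $\nu$ give masses $\frac38,\frac14,\frac38$ to $\frac16,\frac12,\frac56$. For a nonempty subset $Y$ of these points,
$$6R(Y)=1+\mathbf 1\big[Y=\{\tfrac16,\tfrac56\}\big]+2\cdot\mathbf 1\big[\{\tfrac16,\tfrac56\}\not\subset Y\big]+2\cdot\mathbf 1\big[Y=\{\tfrac16\}\text{ or }\{\tfrac56\}\big].$$
Hence $6J(\nu)\le1+(3/4)^k+4(5/8)^k+2(3/8)^k$. This gives $J(\nu)<0.273$ for $k=5$ and $J(\nu)<0.238$ for $k\ge6$. By (2), $J(\mu)\le J(\nu)+k\eta$. □

**Lemma 5.3.** *If $\eta$ is sufficiently small in terms of $k$, the support of $\mu$ is not contained in $(\frac16,\frac56)$.*

*Proof.* Suppose that it is. Then both margins of every sample exceed $\frac16$, so half-gaps within $[\frac16,\frac12]$ or $[\frac12,\frac56]$ never attain the maximum in (1).

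*Step 1) The mass $a=\mu\{\frac12\}$ is small.* Assume $a>0$, so that $[V](\frac12)\ge-2\eta$ by (3). Let $Y\subset(\frac16,\frac56)$.

- If $\frac12\notin Y$, then near $\frac12$ the function $R_Y(x)$ is constant, or $x$, or $1-x$. Thus $[R_Y](\frac12)=0$.
- If $\frac12\in Y$, then $[R_Y](\frac12)\le0$.
- If $Y=\{\frac12,y\}$ with $y\ne\frac12$, then locally $R_Y(x)$ is $\min\{x,\frac12\}$ or $\min\{1-x,\frac12\}$. Thus $[R_Y](\frac12)=-1$.

It follows that $a^{k-2}(1-a)\le2\eta$. Also $a^k/2\le J(\mu)\le0.274$, so
$$a^{k-2}\le\frac{2\eta}{1-0.548^{1/k}}.\tag{5}$$

*Step 2) Dilation lowers the cost.* Let $\pi(y)=\frac14$ for $y\le\frac12$ and $\pi(y)=\frac34$ otherwise. Put $T_t(y)=y+t(y-\pi(y))$ for small $t>0$. This moves each point by at most $t/4$.

Let $X$ be a sample of size $k$ that avoids $\frac12$. For all sufficiently small $t$, depending on $X$,
$$R(T_tX)-R(X)=t\big(R(X)-R(\pi X)\big).\tag{6}$$
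Indeed, if $X$ lies on one side of $\frac12$, the radius is the opposite margin. If $X$ meets both sides, the radius is the maximum of the two margins and the central half-gap, and all three equal $\frac14$ at $\pi X$.

For samples containing $\frac12$, each side of (6) has absolute value at most $t/4$. Denote image laws by $T_t\mu$ and $\pi\mu$. Then (2) and Fatou's lemma give
$$-\frac{k\eta}4\le\limsup_{t\downarrow0}\frac{J(T_t\mu)-J(\mu)}t\le J(\mu)-J(\pi\mu)+\frac{ka}2.$$
With $b=\mu([0,\frac12])$, we have $J(\pi\mu)=\frac14+\frac12\big(b^k+(1-b)^k\big)\ge\frac14+2^{-k}$. Lemma 5.2 now yields $0.007\le k\eta/4+ka/2$, which contradicts (5) for small $\eta$. □

**Proposition 5.4.** *If $\eta$ is sufficiently small in terms of $k$, then $I(\mu)=[\alpha,1-\alpha]$ for some $\alpha\le\frac16$. The points $\alpha,\frac16,\frac12,\frac56,1-\alpha$ are heavy.*

*Proof.* After a reflection, we may assume that $\alpha=\min I(\mu)$ is the smaller of the two margins of the hull. Then $I(\mu)\subset[\alpha,1-\alpha]$, and $\alpha\le\frac16$ by Lemma 5.3.

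Let $h=\mu((\frac{13}{18},1])$. Since $\frac5{18}(1-h)^k\le J(\mu)\le0.274$, we have $h\ge1/(75k)$. Consider the right derivative of $R_Y$ at $\alpha$, for $Y\subset[\alpha,1-\alpha]$.

- It is always at most $1$.
- If $1-\alpha\notin Y$, it is at most $0$. Indeed, the right margin exceeds $\alpha$, whereas the only term that increases with $x$ is $x$ or $(x-\alpha)/2$.
- If $Y\subset(\frac{13}{18},1]$, it equals $-\frac12$. Indeed, $(\min Y-\alpha)/2>\frac5{18}$, and all other terms are smaller than $\frac5{18}$.

Together with (3), this gives
$$-\eta\le V'_+(\alpha)\le k\,\mu\{1-\alpha\}-\tfrac12h^{k-1}.$$
Thus $1-\alpha$ is heavy and $I(\mu)=[\alpha,1-\alpha]$. The reflected argument shows that $\alpha$ is heavy.

Since $(\frac12-\alpha)/2\ge\alpha$, the point $\frac12$ is a corner of $\{\alpha,1-\alpha\}$, so it is heavy by (∗). This finishes the proof if $\alpha=\frac16$.

Assume $\alpha<\frac16$. The point $s=(2+\alpha)/3$ is a corner of $\{\alpha\}$, where the terms $(x-\alpha)/2$ and $1-x$ cross. It lies in the interior of the hull, so it is heavy. For $Y=\{\frac12,s,1-\alpha\}$, the half-gaps and the right margin are at most $\frac16$. Hence $R_Y(x)=\max\{x,(\frac12-x)/2\}$ near $\frac16$, and $\frac16$ is heavy. By reflection, so is $\frac56$. □

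### 5.4. Clusters occupy all base-six rationals in the hull

For $z\in[0,1]$, write
$$\ell(z)=\tfrac16+\tfrac z3,\qquad r(z)=\tfrac12+\tfrac z3.$$
Table 2 lists seven *moves*. Each leads from the first listed point of $Y$ to a corner $x$ of $Y$.

| | Range | $Y$ | Corner $x$ | $R_Y(\xi)$ for $\xi$ near $x$ |
|---|---|---|---|---|
| (a) | $0<z<1$ | $\ell(z),\frac16,\frac56$ | $r(z)$ | $\max\{\frac16,\frac{\xi-\ell(z)}2\}$ |
| (b) | $0<z<1$ | $r(z),\frac16,\frac56$ | $\ell(z)$ | $\max\{\frac16,\frac{r(z)-\xi}2\}$ |
| (c) | $0<z\le1$ | $r(z),\frac56$ | $\ell(z/3)$ | $\max\{\xi,\frac{r(z)-\xi}2\}$ |
| (d) | $0<z<1$ | $r(z),\frac12$ | $\ell(1-z)$ | $\max\{\xi,1-r(z)\}$ |
| (e) | $0<z<\frac23$ | $\ell(1-z),\frac56$ | $\ell(z/2)$ | $\max\{\xi,\frac{1+z}6\}$ |
| (f) | $0<z<v$, $v+2z<1$ | $\ell(z),\ell(v),\frac56$ | $r(v+2z)$ | $\max\{\ell(z),\frac{\xi-\ell(v)}2\}$ |
| (g) | $\frac13<y<\frac12$ | $y,\frac12,\frac56$ | $y-\frac13$ | $\max\{\frac16,\frac{y-\xi}2\}$ |

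Table 2: Moves that generate new clusters.

Each row is read directly from (1). The two displayed terms agree at $\xi=x$ and have different slopes. Near $x$, their maximum is at least $\frac16$ and every omitted term is at most $\frac16$. The corners in (a)–(f) lie in $(\frac16,\frac56)$.

**Lemma 5.5.** *Let $z\in(0,1]$ and $j\in\{0,\dots,5\}$, with $j+z<6$. At most eight moves lead from $r(z)$ to $r((j+z)/6)$. The other points used by these moves belong to $\{\frac16,\frac12,\frac56,\ell(j/6)\}$.*

*Proof.* The case $j=0$ is the chain
$$r(z)\xrightarrow{(c)}\ell(\tfrac z3)\xrightarrow{(a)}r(\tfrac z3)\xrightarrow{(d)}\ell(1-\tfrac z3)\xrightarrow{(e)}\ell(\tfrac z6)\xrightarrow{(a)}r(\tfrac z6).$$
For $j\ge1$, continue with
$$r(\tfrac z6)\xrightarrow{(d)}\ell(1-\tfrac z6)\xrightarrow{(e)}\ell(\tfrac z{12})\xrightarrow{(f)}r(\tfrac{j+z}6),$$
taking $v=j/6$ in the last move. □

**Proposition 5.6.** *For each $k\ge5$, there are $0<\rho\le\eta_0<1$ with the following property. If $\mu$ is $\eta$-optimal with $\eta\le\eta_0$, then $I(\mu)=[\alpha,1-\alpha]$ with $\alpha\le\frac16$, both endpoints have mass at least $\rho$, and*
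$$\mu\{x\}\ge\rho^d-2\eta\qquad\text{for all }d\ge1\text{ and }x\in\mathbb G_d\cap I(\mu).$$

*Proof.* If $\ell(j/6)$ is heavy and $j\le4$, then so is $\ell((j+1)/6)$. This follows from (∗), using Lemma 5.5 with $z=1$ and then move (b). By Proposition 5.4, all points of
$$\Sigma=\{\alpha,1-\alpha,\tfrac56\}\cup\{\ell(j/6)\mid0\le j\le6\}$$
are therefore heavy. Fix $c_0,\eta_0\in(0,1)$ such that Proposition 5.4 applies and these points have mass at least $c_0$ whenever $\eta\le\eta_0$.

Consider a move from $y$ to a point $x$ in the interior of the hull, and suppose its other points lie in $\Sigma$. Since $|Y|\le3\le k-1$, we have $\mathbb P(\mathbf Y=Y)\ge\mu\{y\}c_0^{k-2}$. Proposition 4.3 gives
$$\mu\{x\}\ge\kappa\,\mu\{y\}-\eta,\qquad\kappa=\frac{c_0^{k-2}}{4k}<\frac12.$$
Consequently, a point reached from $\frac56$ in $N$ such moves has mass at least $\kappa^Nc_0-2\eta$.

Every $z\in\mathbb G_d\cap(0,1)$ equals $(j+z')/6$ for some $j\in\{0,\dots,5\}$ and $z'\in\mathbb G_{d-1}\cap(0,1]$. By Lemma 5.5 and induction, $r(z)$ is reached from $r(1)=\frac56$ in at most $8d$ moves. This covers $\mathbb G_d\cap(\frac12,\frac56)$. One application of (b) covers $\mathbb G_d\cap(\frac16,\frac12)$, and one further application of (g) covers $\mathbb G_d\cap(\alpha,\frac16)$.

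The points in $(\frac56,1-\alpha)$ are handled by reflecting $\mu$, and the remaining points lie in $\Sigma$. Thus $\mu\{x\}\ge\kappa^{8d+2}c_0-2\eta$ in all cases, and we may take $\rho=\min\{\eta_0,\kappa^{10}c_0\}$. □

We can now state the main result.

**Theorem 5.7.** *For each $k\ge5$, there are $\rho\in(0,1)$ and $n_0$ such that, for $n\ge n_0$, every minimizer $P$ of $\mathcal H_{n,k}$ satisfies the following:*

*(i) $p_1=1-p_n\le\frac16$, and each of $p_1,p_n$ is occupied by at least $\rho n$ agents;*

*(ii) for every $d\ge1$, each point of $6^{-d}\mathbb Z\cap[p_1,p_n]$ is occupied by at least $\rho^dn-k^2$ agents.*

*Proof.* Combine Propositions 4.1(ii) and 5.6, noting that $\eta_n\to0$ and $2n\eta_n\le k^2$. □

Geometric decay in $d$ is unavoidable in (ii), since $[\frac16,\frac56]$ contains $4\cdot6^{d-1}+1$ points of $\mathbb G_d$.

### 5.5. Number of clusters and limit profile

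The next result counts the clusters and bounds the loss incurred by using few sites.

**Corollary 5.8.** *For each $k\ge5$, there are $c,\gamma,\beta>0$ such that:*

*(i) for large $n$, every minimizer of $\mathcal H_{n,k}$ has at least $cn^\gamma$ clusters;*

*(ii) for $n\ge k$, every configuration $P$ that occupies at most $m$ sites satisfies*
$$\mathcal H_{n,k}(P)-\min\mathcal H_{n,k}\ge cm^{-\beta}-k^2/n.$$

*Proof.* For (i), let $\gamma=1/\log_6(1/\rho)$, and take the largest $d$ with $\rho^dn\ge k^2+2$. By Theorem 5.7, the number of clusters is at least $4\cdot6^{d-1}\ge\frac19\big(n/(k^2+2)\big)^\gamma$.

For (ii), take the least $d\ge1$ with $4\cdot6^{d-1}\ge m$, so that $6^d\le9m$. Put $\eta=\rho^d/4$. Following [6], let $\mu$ minimize $J(\cdot)+k\eta W(\cdot,\mu_P)$. The triangle inequality shows that $\mu$ is $\eta$-optimal, and comparison with $\mu_P$ gives
$$J(\mu_P)\ge J^*+k\eta W(\mu,\mu_P).$$
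Some point of $\mathbb G_d\cap[\frac16,\frac56]$ is at distance at least $6^{-d}/2$ from all sites of $P$. By Proposition 5.6, its $\mu$-mass is at least $\rho^d/2$. Hence $W(\mu,\mu_P)\ge(\rho/6)^d/4$, and
$$J(\mu_P)-J^*\ge\frac k{16}\Big(\frac{\rho^2}6\Big)^d\ge\frac14(9m)^{-\beta},\qquad\beta=1+\frac2\gamma.$$
Proposition 4.1(i) completes the proof. □

In the other direction, rounding a minimizer to the $m$ sites $(2j-1)/(2m)$ raises its cost by at most $1/(2m)$.

**Theorem 5.9.** *For each $k\ge5$, the function $J$ has a unique minimizer $\mu_k$. Its support is an interval $[\alpha_k,1-\alpha_k]\supset[\frac16,\frac56]$, and every point of $\mathbb G$ in this interval is an atom. Its quantile function extends to a devil's staircase $q_k$ on $[0,1]$. For any minimizers $P^{(n)}$ of $\mathcal H_{n,k}$,*
$$\max_{1\le i\le n}\big|p^{(n)}_i-q_k(i/n)\big|\longrightarrow0\qquad\text{as }n\to\infty.$$

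*Proof.* Proposition 5.6 with $\eta=0$ gives the claims about atoms and support for every minimizer of $J$.

*Step 1) Uniqueness.* Let $f_0,f_1$ be the quantile functions of two minimizers, labeled so that $f_0(0+)\le f_1(0+)$. By convexity, $f_t=(1-t)f_0+tf_1$ is also optimal for $t\in[0,1]$. Its hull is $[a_t,1-a_t]$, where $a_t=f_t(0+)$ is affine in $t$.

Fix $x\in\mathbb G\cap(a_0,1-a_0)$. For all small $t$, the point $x$ is an atom of the law of $f_t$, so $f_t(u)=x$ for some rational $u$. There are uncountably many such $t$, so one rational $u$ serves two values of $t$. It follows that $f_0(u)=f_1(u)=x$.

If $f_0(u')\ne f_1(u')$ for some $u'$, choose $x\in\mathbb G$ strictly between these values. Then $x\in(a_0,1-a_0)$, and the corresponding $u$ contradicts the monotonicity of $f_0$ or $f_1$. Hence $f_0=f_1$.

*Step 2) The staircase.* Since the support is an interval, $q_k$ is continuous and extends continuously to $[0,1]$. On any interval where it is not constant, its range contains a point of $\mathbb G$ in its interior. That point is an atom, so the interval contains a plateau of $q_k$. Thus the plateaus are dense.

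*Step 3) Convergence.* By Proposition 4.1(i), $J(\mu_{P^{(n)}})\to J^*$. Compactness and uniqueness give $\mu_{P^{(n)}}\to\mu_k$, so the quantile functions converge pointwise on $(0,1)$. In particular, $\limsup p_1^{(n)}\le\alpha_k$.

By Theorem 5.7(i), every limit point of $p^{(n)}_1$ is an atom of $\mu_k$. Hence $p_1^{(n)}\to\alpha_k$ and $p_n^{(n)}\to1-\alpha_k$. Monotone functions that converge pointwise on $[0,1]$ to a continuous function converge uniformly. □

**Remark 5.10.** *(Clustering without equal spacing):* The sites proposed in [1, Remark 5.8] for $m$ clusters are $(2j-1)/(2m)$. The point $\frac13$ is never of this form, yet it carries a positive fraction of the agents for every fixed $k\ge5$ and large $n$. In this regime the agents do form exact clusters, as anticipated in [1], but not at the conjectured sites. •

## 6. Conclusions

For a large network on a segment with a fixed number of working agents, the optimal deployment changes abruptly between four and five. Up to four, two clusters suffice, apart from one spare agent. From five on, existing clusters force new ones, and in the limit every base-six rational in the deployment interval carries a positive fraction of the network.

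Several questions remain open. We have not determined the margin $\alpha_k$, the masses of the atoms, or the true growth rate of the number of clusters. We also do not know whether $\mu_k$ is purely atomic, or whether the answer depends on $k$. Finally, Lemma 4.2 uses the order of the real line, so higher dimensions will need a different argument.
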